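# Correlation clustering with relative distance comparisons is NP-hard on a line

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relative distance comparison names the outlier among three items. Ukkonen (2017) proposed to cluster items by minimising the number of unsatisfied comparisons, and proved this NP-hard for arbitrary sets of comparisons. One might hope that the problem becomes easy when every comparison is available, none is wrong, and the items lie in a space of low dimension.

We show that this fails already in dimension one. For every fixed $\varepsilon>0$, the problem is NP-hard to approximate within a factor $1+n^{-\varepsilon}$ on the complete, noise-free comparisons of $n$ points on a line with spread at most $2^{n^\varepsilon}$. We also construct points on a line whose unique optimal clustering interleaves three clusters in any prescribed pattern. Both parameters of the lower bound are essentially best possible. On complete inputs, standard randomised methods give every constant factor above 1. For complete, noise-free inputs of fixed dimension, we give a randomised exact algorithm that takes quasi-polynomial time for polynomial spread, and time $2^{n^{o(1)}}$ for spread $2^{n^{o(1)}}$.

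## I. Introduction

People find it easier to pick the odd one out of three items than to put a number on the distance between two. Ukkonen [1] used this observation to define a variant of correlation clustering [2] for human computation. The input is a set of *triplets* $(a,b,c)$, each saying that $c$ is the outlier. A clustering satisfies the triplet if it puts $a$ and $b$ together and $c$ elsewhere. The task is to leave as few triplets unsatisfied as possible.

The problem is shown in [1] to be NP-hard and to have an $O(\log n)$ approximation, and it is solved in practice by local search. The hardness proof selects a sparse set of triplets, each containing a dummy item that occurs nowhere else. The closing section of [1] proposes a quite different use: generate the triplets from a distance matrix, and obtain a general clustering method without parameters. It also asks what kind of clusterings this method finds.

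The sparse reduction leaves room for much better algorithms in that setting. The most favourable case is that of *all triplets of a set of points on a line*. There, $k$-means and $k$-median have optimal solutions made of intervals and can be solved by dynamic programming [3]. Maximum cut and bisection also become polynomial [4]. We show that the triplet objective has neither an interval structure nor, unless P = NP, a polynomial algorithm.

Later work on comparisons has studied the recovery of planted clusters [5] and the maximisation of agreements with ordinal constraints [6]. The closest lower bound technique that we know is due to Ailon and Alon [7]. They transfer hardness to fully dense constraint problems by copying variables and adding pseudo-random constraints. We also copy items, but we cannot choose the remaining constraints, since $n$ coordinates determine all $\binom n3$ of them. We are not aware of an earlier hardness result for this objective on complete, noise-free inputs of any fixed dimension.

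Two further ideas have precedents. We use a third label to turn attraction into repulsion, as in the multiterminal cut gadget of Dahlhaus et al. [8]. Our exact algorithm guesses the labels of a sample [9] and then concentrates on the items that remain in doubt, as in the approximation schemes of Giotis and Guruswami [10] and Karpinski and Schudy [11]. Our addition is a bound on the number of doubtful items, which allows the process to continue until no error remains.

**Our contributions are as follows:**

1. We prove that, for every fixed $\varepsilon>0$, approximation within $1+n^{-\varepsilon}$ is NP-hard on complete, noise-free inputs from a line with spread at most $2^{n^\varepsilon}$ (Section III).
2. We show that three clusters of the unique optimum on a line can interleave in any prescribed pattern (Section III-B).
3. We show that the factor and the spread in the lower bound are essentially tight (Section IV). The first fact is a routine consequence of known results. The second rests on a new randomised exact algorithm.

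## II. Problem definitions and analysis

### A. Complete and noise-free inputs

Let $U$ be a set of $n\ge4$ items and $\mathcal T$ a set of triplets over $U$. The order of the first two entries of a triplet is irrelevant. A clustering $f$ assigns a label to every item, and it *satisfies* $(a,b,c)$ if $f(a)=f(b)\ne f(c)$.

**Problem 1** ([1]). Given $\mathcal T$, find a clustering, with any number of clusters, that minimises the number of unsatisfied triplets. This number is the *cost*.

We call $\mathcal T$ *complete* if it contains exactly one triplet for every three items. All inputs in this paper are complete. A point set in $\mathbb R^d$ is *generic* if its pairwise distances are distinct. Its *complete, noise-free input* names as outlier, for every three points, the point outside the closest pair. Its *spread* is the ratio of the largest to the smallest pairwise distance.

### B. Rewriting the objective

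Let $\operatorname{sat}(f)$ be the number of satisfied triplets. Let $N(u,v)$ be the number of items $x$ that are the outlier of $\{u,v,x\}$. For points $u<v$ on a line,

$$N(u,v)=\#\{x\in U: x\notin[2u-v,\;2v-u]\}.\tag{1}$$

**Lemma 1.** *For a complete input,*

$$\operatorname{sat}(f)=\sum_{\{u,v\}:f(u)=f(v)}N(u,v)\;-\sum_{\text{clusters }C}\binom{|C|}{3}.$$

*Proof.* The first sum counts the triplets whose first two items share a cluster. Such a triplet is unsatisfied exactly when its outlier is in that cluster too. ∎

Copying items will lead to a slightly more general objective. For $\lambda\in[0,1]$, let $\operatorname{val}_\lambda(f)$ be the expression in Lemma 1 with $N(u,v)-\lambda$ in place of $N(u,v)$. Thus $\operatorname{val}_0=\operatorname{sat}$. The *score* of an item $u$ in a cluster $C$ is

$$\gamma(u,C)=\sum_{v\in C\setminus\{u\}}\bigl(N(u,v)-\lambda\bigr)-\binom{|C\setminus\{u\}|}{2}.$$

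Moving $u$ from $C$ to $C'$ changes $\operatorname{val}_\lambda$ by $\gamma(u,C')-\gamma(u,C)$, and a new cluster has score 0. Merging $C$ and $C'$ changes it by

$$\sum_{u\in C,\,v\in C'}\bigl(N(u,v)-\lambda\bigr)-\tfrac12|C||C'|\bigl(|C|+|C'|-2\bigr).\tag{2}$$

To move several items at once, we use the fact that

$$\binom{|C|-a}{3}+\binom{|C'|+a}{3}\tag{3}$$

is a quadratic polynomial in $a$, in which $a^2$ has coefficient $(|C|+|C'|-2)/2$.

### C. Repeated positions

Our constructions assign integer *nominal positions* $z_1,\dots,z_n$ to the items, with repetitions allowed. Item $i$ is then actually placed at

$$20n^3z_i+2ni^2+i.\tag{4}$$

The offsets $2ni^2+i$ lie in $(0,3n^3]$, so every strict inequality between nominal distances is preserved.

The resulting set is generic. Indeed, the sum of the positions of items $i$ and $j$ determines the sum of their offsets, by reduction modulo $20n^3$. This determines $i+j$, by reduction modulo $2n$, and then $i^2+j^2$. Hence the sum determines $\{i,j\}$, also when $i=j$, and no two distances coincide.

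Suppose a nominal position belongs to no arithmetic progression of three distinct nominal positions. We call the set $X$ of items at that position a *block*. For $u,u'\in X$ we have $N(u,u')\ge n-|X|$. For $x\notin X$, the number $N(u,x)$ is the same for all $u\in X$, because strict nominal comparisons decide it.

**Lemma 2.** *If $X$ is a block and $|X|<n/2$, then no maximiser of $\operatorname{val}_\lambda$ splits $X$.*

*Proof.* See Appendix A. ∎

## III. A lower bound on the line

**Theorem 1.** *For every fixed $\varepsilon>0$, it is NP-hard to approximate Problem 1 within a factor $1+n^{-\varepsilon}$, or within an additive error $n^{3-\varepsilon}$. This holds for the complete, noise-free inputs of generic sets of $n$ integers with spread at most $2^{n^\varepsilon}$. It holds even if the coordinates are given and every optimal clustering has exactly eight clusters.*

We first show that added points can impose arbitrary preferences on a given point set. We then use these preferences to encode a graph.

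### A. Setting prices with added points

Call two nonzero numbers *near* if they have the same sign and the larger absolute value is less than twice the smaller. By (1), many items placed around the origin create a strong attraction between near points. Items placed far away can reward a point for joining a particular cluster. The next lemma combines these effects.

Let $Y$ be a set of $m\ge6$ nonzero integers, none of which is twice another. Put

$$b=10^{11}m^5,\quad R=bm,\quad W=3002R+m,\quad K=10^6m^2W,\quad \Gamma=2Km^2.$$

For a colouring $\chi:Y\to\{1,2,3\}$, let $\operatorname{near}(\chi)$ count the near pairs whose points have the same colour.

**Lemma 3.** *Let integer prices $\varphi_p(u)\in[-\Gamma,\Gamma]$ be given for $u\in Y$ and $p\in\{1,2,3\}$. In polynomial time we can construct a generic set $U$ of $2K+W$ integers with the following properties.*

1. *$U$ contains a copy of $Y$ that preserves its order and all its strict distance comparisons. The copy does not depend on the prices. If all elements of $Y$ are positive, the copy consists of consecutive points of $U$.*
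2. *Every colouring $\chi$ extends explicitly to a clustering $f_\chi$ of $U$ with eight clusters. For every $\lambda\in[0,1]$, all maximisers of $\operatorname{val}_\lambda$ have this form.*
3. *Let $\operatorname{sat}_Y(\chi)$ be the number of satisfied triplets inside the copy of $Y$. Then*

$$\operatorname{val}_\lambda(f_\chi)=\kappa+\sum_{u\in Y}\varphi_{\chi(u)}(u)+2K\operatorname{near}(\chi)+\operatorname{sat}_Y(\chi)+\Phi(\chi).\tag{5}$$

*Here $\kappa$ is independent of $\chi$. The term $\Phi(\chi)$ depends on $\chi$ only through the sizes of the three colour classes, and $|\Phi(\chi)|\le m^2W$.*

*Proof.* See Appendix B. ∎

### B. Optimal clusters can interleave arbitrarily

**Theorem 2.** *For every sequence of $m\ge6$ colours from $\{1,2,3\}$, there is a generic set of $O(m^8)$ integers whose complete, noise-free input has a unique optimal clustering, in which some $m$ consecutive points are grouped exactly according to that sequence.*

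*Proof.* Apply Lemma 3 with $Y=\{m+1,\dots,2m\}$ and $\lambda=0$. Give each point price 0 for its prescribed colour and $-\Gamma$ for the other two. The last three terms of (5) vary by at most $Km^2+m^3+2m^2W<\Gamma$ in total. Hence the prescribed colouring is the unique maximiser. ∎

In particular, one optimal cluster may consist of $\Omega(n^{1/8})$ separate runs of points.

### C. Encoding a graph

We reduce from unweighted Max-Cut, which is NP-hard [12]. Let $H$ be a graph on the vertices $1,\dots,\ell$. Vertex $i$ is represented by a *gadget* of six points $y_{i,t}=c_t\,1000^i$. Each point has two allowed colours, which we call its *states*.

| $t$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $c_t$ | 2 | 3 | 5 | 8 | 13 | 21 |
| colour in state 1 | 1 | 1 | 2 | 2 | 3 | 3 |
| colour in state 0 | 2 | 3 | 3 | 1 | 1 | 2 |

An edge $ij$ with $i<j$ is represented by the negative point

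$$e_{ij}=34\cdot1000^i-y_{j,3},$$

whose only allowed colour is 1. Let $Y$ consist of all these points. None is twice another. The near pairs are the consecutive points of a gadget and the pairs of edge points with the same $j$.

For $z\in\{0,1\}^\ell$, let $\chi_z$ put all of gadget $i$ in state $z_i$ and give colour 1 to the edge points. We call these colourings *regular*. Both rows of the table use every colour exactly twice. This cancels all interactions between gadgets except the intended ones.

**Lemma 4.** *There are integers $\alpha_0,\dots,\alpha_\ell$ of absolute value at most $m^3$, computable in polynomial time, such that*

$$\operatorname{sat}_Y(\chi_z)=\alpha_0+\sum_i\alpha_iz_i+\operatorname{cut}_H(z)\quad\text{for all }z.$$

*Proof.* See Appendix C. ∎

We now choose the prices. A colour that is not allowed has price $-\Gamma$. State 1 has price $-K-\alpha_i$ at $y_{i,1}$ and price $-K$ at $y_{i,6}$. All other prices are 0. There is no circularity, because the copy of $Y$, and hence each $\alpha_i$, is independent of the prices.

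**Lemma 5.** *With these prices, for every $\lambda\in[0,1]$,*

$$\max_f\operatorname{val}_\lambda(f)=\operatorname{val}_\lambda(f_{\chi_{\mathbf 0}})+\operatorname{maxcut}(H).$$

*Proof.* By Lemma 3 it suffices to maximise (5). Call $2K\operatorname{near}(\chi)$ plus the prices, with the $\alpha_i$ omitted, the *main part*. Apart from $\kappa$, the remaining terms have total absolute value at most $m^4+m^3+m^2W<K/2$.

Suppose first that all colours are allowed, and let $x_1,\dots,x_6$ be the states of the points of one gadget. By the table, the number of its near pairs of equal colour is

$$x_1x_2+(1-x_2)(1-x_3)+x_3x_4+(1-x_4)(1-x_5)+x_5x_6.$$

For bits we have $2xx'=x+x'-|x-x'|$. Twice the displayed number is therefore $4+x_1+x_6-\sum_t|x_t-x_{t+1}|$, and the gadget contributes

$$4K-K\sum_{t=1}^5|x_t-x_{t+1}|$$

to the main part. The edge points contribute a nonnegative constant. So all regular colourings have the same nonnegative main part, and any other allowed colouring loses at least $K$.

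A colouring that uses a forbidden colour has main part at most $Km^2-\Gamma\le-K$. Thus every maximiser is regular. On regular colourings $\Phi$ is constant, and the prices cancel the linear terms of Lemma 4. What remains of (5) is a constant plus $\operatorname{cut}_H(z)$. ∎

### D. Amplifying the gap

*Proof of Theorem 1.* Let $U_0$ be the generic set constructed for $H$, and let $n_0=|U_0|$. Put $t=n_0^{\lceil3/\varepsilon\rceil}$. Use each point of $U_0$ as the nominal position of $t$ items, and apply (4). The result has $n=tn_0$ points, and $n^\varepsilon>n_0^3$.

The coordinates have absolute value at most $1000^\ell n^{O(1)}$, and $\ell\le n_0<n^{\varepsilon/3}$. The spread is therefore at most $2^{n^\varepsilon}$ for all sufficiently large graphs.

Since $U_0$ is generic, the copies of each point form a block. By Lemma 2, every optimal clustering comes from a clustering $f$ of $U_0$. Triples that meet three blocks give $t^3\operatorname{sat}(f)$ satisfied triplets. Each pair of blocks separated by $f$ gives $2t\binom t2=t^3(1-1/t)$ more. With $\lambda=1-1/t$, the total is

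$$t^3\Bigl(\operatorname{val}_\lambda(f)+\lambda\binom{n_0}{2}\Bigr).$$

By Lemmas 3 and 5, every optimum has eight clusters and satisfies $Z+t^3\operatorname{maxcut}(H)$ triplets, where $Z$ is computable in polynomial time.

The cost never exceeds $n^3$, so either approximation guarantee in the theorem gives an additive error of at most $n^{3-\varepsilon}<t^3$. From such a clustering $f'$ we obtain

$$\operatorname{maxcut}(H)=\bigl\lceil(\operatorname{sat}(f')-Z)/t^3\bigr\rceil.\qquad∎$$

## IV. Matching algorithms

### A. An approximation scheme

Known results show that the factor in Theorem 1 cannot be raised to a constant, unless NP has randomised polynomial time algorithms.

**Proposition 1.** *On complete inputs, Problem 1 has a randomised polynomial time approximation scheme.*

*Proof.* Every clustering satisfies at most $\sum_C\binom{|C|}2(n-|C|)\le n^3/8$ triplets. The optimal cost is thus at least $n^3/24-O(n^2)$, and it suffices to achieve additive error $\eta n^3$ for every fixed $\eta>0$.

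Map the clusters of an optimum independently and uniformly to $q=\lceil1/\eta\rceil$ labels. A satisfied triplet stays satisfied with probability $1-1/q$, so restricting to $q$ labels loses at most $\eta n^3/6$. We are left with a constraint problem over a fixed domain, with one constraint per three variables. For any fixed $\eta'>0$, such a problem can be solved within additive error $\eta'n^3$ in randomised polynomial time ([13]; see [11, Theorem 7]). ∎

### B. An exact algorithm

The reduction uses many different distance scales. We now show that it has to.

Call $X\subseteq U$ a *window* if $N(u,v)\ge3n/4$ for all distinct $u,v\in X$. The *width* of a complete input is the least number of windows that partition $U$. This definition does not refer to coordinates, and it applies to noisy inputs too.

**Theorem 3.** *Given a complete input and an upper bound $w\ge2$ on its width, a randomised algorithm finds an optimal clustering with probability at least $1/2$ in time $n^{w^{O(1)}}$.*

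*Proof.* See Appendix D. ∎

The algorithm repeats the trial below and keeps the best result. Here $\lambda=0$, and $\gamma_g(u,p)$ is the score of $u$ in the set of items that $g$ labels $p$. The local search of [1] moves an item to a cluster of highest score. We do so only when the choice is safe given a bound $D$ on the number of wrong labels. Sampling handles the other items and halves $D$.

**Algorithm 1** (one trial).

1. Choose $k\in\{2,\dots,3w^2\}$ uniformly. Set $B=wk^2$, $J=(10^6kB^3)^2$ and $D=n$. Let $g:U\to\{1,\dots,k\}$ be arbitrary.
2. Let $S$ be the set of items whose two highest scores $\gamma_g(u,\cdot)$ differ by at most $2nD$. For $u\notin S$, let $g'(u)$ be the label of highest score.
3. If $D<16B$ or $S=\emptyset$, complete $g'$ with independent uniform labels on $S$, and return it.
4. Draw $J$ items from $S$ uniformly with replacement, and guess an independent uniform label for each draw.
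5. For each $u\in S$ and label $p$, estimate the sum of $N(u,v)$ over the items $v\ne u$ with label $p$, and the number of these items. Use $g'$ outside $S$, and use the draws, each with weight $|S|/J$, inside $S$. Insert the two estimates in the formula for the score. Let $g'(u)$ be a label of highest estimated score.
6. Set $g\leftarrow g'$ and $D\leftarrow D/2$, and go to step 2.

### C. Point sets of fixed dimension

For a point $u$, let $r(u)$ be the radius of the smallest closed ball around $u$ that contains more than $n/4$ points. Put $\rho=\max_ur(u)/\min_ur(u)$. Every $r(u)$ is a pairwise distance, so $\rho$ is at most the spread.

**Lemma 6.** *The complete, noise-free input of a generic set in $\mathbb R^d$ has width at most $3\cdot65^d(1+\log_2\rho)$.*

*Proof.* Divide the points into at most $1+\log_2\rho$ classes of the form $\{u:s\le r(u)<2s\}$. In one class, choose a maximal subset with pairwise distances at least $4s$. The balls of radius $r(u)$ around its members are disjoint, so it has at most three members. Three balls of radius $4s$ therefore cover the class. By the usual volume bound, each of them is covered by at most $65^d$ balls of radius $s/8$.

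Let $u,v$ be members of the class in the same small ball. A point that is not counted by $N(u,v)$ is within $s/4$ of $u$ or $v$, and hence within $s/2<r(u)$ of $u$. There are at most $n/4$ such points, including $u$ and $v$. So the members of the class in each small ball form a window. ∎

**Corollary 1.** *For fixed $d$, Problem 1 on complete, noise-free inputs from $\mathbb R^d$ can be solved exactly by a randomised algorithm*

- *in polynomial time if $\rho=O(1)$,*
- *in time $2^{(\log n)^{O(1)}}$ if the spread is $n^{O(1)}$, and*
- *in time $2^{n^{o(1)}}$ if the spread is $2^{n^{o(1)}}$.*

*The algorithm needs only the triplets and the bound on $\rho$ or on the spread.*

Consequently, the spread in Theorem 1 cannot be lowered to $2^{n^{o(1)}}$, unless every problem in NP has a randomised algorithm with running time $2^{n^{o(1)}}$.

## V. Conclusion and Future Work

Completeness, absence of noise and dimension one do not together make correlation clustering with relative distances tractable. Nor do they force optimal clusters to be intervals. On complete, noise-free inputs of fixed dimension, the hardness comes from the number of distance scales. A bound of $n^\varepsilon$ scales allows NP-hardness, while polylogarithmically many admit a quasi-polynomial exact algorithm.

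These are worst-case results with large constants, and we do not propose Algorithm 1 for practical use. We leave open whether polynomial spread admits a polynomial time algorithm, and whether the problem on a line remains hard when only two clusters are allowed.

## References

[1] A. Ukkonen, "Crowdsourced correlation clustering with relative distance comparisons," arXiv:1709.08459, 2017.

[2] N. Bansal, A. Blum, and S. Chawla, "Correlation clustering," *Machine Learning*, vol. 56, 2004.

[3] A. Grønlund, K. G. Larsen, A. Mathiasen, J. S. Nielsen, S. Schneider, and M. Song, "Fast exact k-means, k-medians and Bregman divergence clustering in 1D," arXiv:1701.07204, 2017.

[4] M. Karpinski, A. Lingas, and D. Sledneu, "Optimal cuts and bisections on the real line in polynomial time," arXiv:1207.0933, 2012.

[5] M. Perrot, P. M. Esser, and D. Ghoshdastidar, "Near-optimal comparison based clustering," in *Proceedings of NeurIPS*, 2020.

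[6] V. Chatziafratis, M. Mahdian, and S. Ahmadian, "Maximizing agreements for ranking, clustering and hierarchical clustering via MAX-CUT," arXiv:2102.11548, 2021.

[7] N. Ailon and N. Alon, "Hardness of fully dense problems," *Information and Computation*, vol. 205, 2007.

[8] E. Dahlhaus, D. S. Johnson, C. H. Papadimitriou, P. D. Seymour, and M. Yannakakis, "The complexity of multiterminal cuts," *SIAM J. Comput.*, vol. 23, 1994.

[9] S. Arora, D. Karger, and M. Karpinski, "Polynomial time approximation schemes for dense instances of NP-hard problems," *J. Comput. Syst. Sci.*, vol. 58, 1999.

[10] I. Giotis and V. Guruswami, "Correlation clustering with a fixed number of clusters," *Theory of Computing*, vol. 2, 2006.

[11] M. Karpinski and W. Schudy, "Linear time approximation schemes for the Gale-Berlekamp game and related minimization problems," in *Proceedings of STOC*, 2009; arXiv:0811.3244.

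[12] M. R. Garey, D. S. Johnson, and L. Stockmeyer, "Some simplified NP-complete graph problems," *Theor. Comput. Sci.*, vol. 1, 1976.

[13] C. Mathieu and W. Schudy, "Yet another algorithm for dense max cut: go greedy," in *Proceedings of SODA*, 2008.

## Appendix

### A. Proof of Lemma 2

Suppose two clusters $C,C'$ meet $X$ in sets $A,A'$ of sizes $a,a'>0$. Put

$$E=\sum_{u\in A,\,v\in A'}\bigl(N(u,v)-\lambda\bigr),\qquad q=\frac{|C|+|C'|-2}{2}.$$

Then $E\ge aa'(n-|X|-1)>aa'(n/2-1)\ge qaa'$.

All items of $X$ have the same $N$-values with items outside $X$. Together with (3), this gives a number $\eta$ such that moving $A$ to $C'$ changes $\operatorname{val}_\lambda$ by $E+\eta a-qa^2$, and moving $A'$ to $C$ changes it by $E-\eta a'-qa'^2$. Multiply the first change by $a'$ and the second by $a$. The sum is $(a+a')(E-qaa')>0$, so one of the two moves is a strict improvement. ∎

### B. Proof of Lemma 3

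We describe the construction, prove three technical lemmas, and then evaluate the objective. All positions are nominal.

**The copy of $Y$ and the core.** Multiply $Y$ by 10, and call the resulting points $u_1<\dots<u_m$. Let $Q=10+\max_i|u_i|$. The *core* consists of two *halves*: $K$ items at $-1$ and $K$ items at $1$.

**The groups.** There are six *groups*, ordered as $P_1,M_1,P_2,M_2,P_3,M_3$. In the following table, $F_p$ is the total size of the groups with index greater than $p$.

| $p$ | size of $P_p$ | size of $M_p$ | $F_p$ |
|---|---|---|---|
| 1 | $2000R$ | $700R$ | $302R$ |
| 2 | $200R$ | $76R$ | $26R$ |
| 3 | $16R$ | $10R$ | $0$ |

The sizes sum to $3002R$, and they satisfy

$$|M_p|-2R+F_p=\tfrac12|P_p|,\qquad |M_p|F_p+2R|P_p|\le\binom{|M_p|}{2}.\tag{6}$$

The left sides of the inequalities are $215400R^2$, $2376R^2$ and $32R^2$, while $|M_p|^2/2$ equals $245000R^2$, $2888R^2$ and $50R^2$.

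Let $L_p=100^pQ$. The group $P_p$ has one item at $10L_p$, has $b$ items at $11L_p$, and has the rest at $12L_p$. The group $M_p$ has $R$ *fine markers*, $R$ *coarse markers*, and the rest at $-13L_p$. Every marker has a threshold $\theta$ with $|\theta|\le Q$. A fine marker is placed at $2\theta-10L_p$ and a coarse marker at $2\theta-11L_p$.

**The thresholds.** Put $h_p(0)=0$ and $h_p(i)=3\Gamma i+\varphi_p(u_i)$ for $i\ge1$. Each increment $h_p(i)-h_p(i-1)$ lies in $[0,5\Gamma]$. Since $W\le3003bm$, we have $5\Gamma=10^7m^4W\le b^2$. We can therefore write the increment as $ab+a'$ with integers $0\le a,a'\le b$.

Give the threshold $u_i-5$ to $a$ coarse and $a'$ fine markers of $M_p$. Over all $i$, this uses at most $bm=R$ markers of each kind. Give the threshold $Q$ to the unused markers. As a result,

$$\#\{\text{fine markers with }\theta<u_i\}+b\cdot\#\{\text{coarse markers with }\theta<u_i\}=h_p(i).\tag{7}$$

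Finally, apply (4), numbering the items of $Y$ first. The number of items is $n=2K+W\le3K$, independently of the prices. This gives property 1.

Let $V$ be the set of the $W$ items outside the core. Their positions are nonzero multiples of 10. Hence neither $-1$ nor $1$ lies in a three-term progression of positions, and both halves are blocks. By (1), for $u,v\in V$, all core items are counted by $N(u,v)$ if $u,v$ are near, and none are counted otherwise.

The positions in $P_p$ and $M_p$ have absolute values in $[9L_p,13L_p]$. Thus every pair within a group is near, and all other near pairs of $V$ lie within $Y$.

**Lemma 7.** *For every $i$ and $p$,*

$$\sum_{x\in P_p}N(u_i,x)=\tfrac12|P_p|^2+R+h_p(i).\tag{8}$$

*If $G$ is a group and $v$ belongs to $Y$ or to a later group, then*

$$\sum_{x\in G}N(x,v)\le|G|\bigl(\tfrac12|G|+2R\bigr).\tag{9}$$

*If $G=M_p$, this last sum is at most $\binom{|G|}2$.*

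*Proof.* Let $u\in Y$ and $x\in P_p$. The interval $[2u-x,2x-u]$ contains the core, $Y$, $P_p$ and all earlier groups. It excludes the groups of higher index and the items at $-13L_p$. By (6), these excluded items number $|P_p|/2$. The markers of $M_p$ are counted as follows:

- If $x=10L_p$, all coarse markers are counted, and so are the fine markers with $\theta<u$.
- If $x=11L_p$, exactly the coarse markers with $\theta<u$ are counted.
- If $x=12L_p$, no marker is counted.

Summing and using (7) gives (8). Since there are $2R$ markers, we also obtain (9) for $G=P_p$ and $v\in Y$.

Now let $u\in Y$ and $x\in M_p$. The interval $[2x-u,2u-x]$ contains the core, $Y$, $M_p$ and all groups of lower index. Unless $x$ is a marker, it also contains $P_p$. The sum over $M_p$ is therefore at most $|M_p|F_p+2R|P_p|$, and (6) applies.

Finally, suppose $x$ is in a group of index $p$ and $v$ is in a later group. The interval in (1) contains $[-13L_p,13L_p]$, so $N(x,v)\le F_p$. The required bounds again follow from (6). ∎

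**Lemma 8.** *In every maximiser of $\operatorname{val}_\lambda$, each half of the core is a cluster.*

*Proof.* By Lemma 2 neither half is split. If the halves share a cluster, every satisfied triplet meets $V$, so the value is at most $Wn^2/2\le5WK^2$. The clustering made of the two halves and $V$ has value at least $K^2(K-1)-n^2/2\ge K^3-6K^2$, which is larger. So the halves lie in different clusters.

Suppose $u\in V$ shares a cluster $C$ with one half. For $x$ in the core we have $N(u,x)\le W$, because any two core items are closer to each other than to $u$. Hence

$$\gamma(u,C)\le KW+Wn-\binom K2<0.$$

Moving $u$ to a new cluster is then an improvement. ∎

**Lemma 9.** *In every maximiser of $\operatorname{val}_\lambda$, the six groups are unsplit and lie in six different clusters. Every item of $Y$ shares a cluster with $P_1$, $P_2$ or $P_3$.*

*Proof. No group is split.* Once the halves are separate clusters, the objective is the sum of three terms:

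- a constant;
- $2K$ times the number of near pairs of $V$ that share a cluster;
- the objective $\operatorname{val}_\lambda$ of the input restricted to $V$.

The last term ranges over an interval of length at most $W^3$, and moving one item changes it by at most $W^2$.

Suppose no cluster contains at least three quarters of a group $G$. Then at least $|G|^2/8$ pairs of $G$ are separated. As $|G|\ge10R$, this loses at least $25KR^2$. A clustering of $V$ that keeps all groups whole recovers this amount. It loses at most $Km^2$ on near pairs of $Y$ and at most $W^3$ on the last term. Since $W\le3003R$, we have $Km^2+W^3<25KR^2$, a contradiction.

So some cluster contains at least three quarters of $G$. Moving any other item of $G$ into it increases the number of near pairs that share a cluster by at least $|G|/2$. The gain is at least $K|G|-W^2>0$. Hence there is no such item.

*No two groups share a cluster.* Suppose $C$ contains several groups, and let $G$ be the earliest. Put $C'=C\setminus G$, so that $|C'|\ge10R$. By (2) and (9), separating $G$ from $C'$ gains at least

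$$|G||C'|\Bigl(\frac{|G|+|C'|-2}{2}-\frac{|G|}{2}-2R\Bigr)>0.$$

*Every item of $Y$ joins some $P_p$.* Suppose the cluster $C$ of $u_i$ contains no $P_p$. It then consists of items of $Y$ and at most one group $M_p$. By the last assertion of Lemma 7, $\gamma(u_i,C)\le mn\le3Km$.

Let $C'$ be the cluster of $P_1$. It contains at most $m-1$ further items, so $\binom{|C'|}2\le\frac12|P_1|^2+(m-1)W$. Also $\lambda|C'|\le W$ and $h_1(i)\ge2\Gamma$. By (8),

$$\gamma(u_i,C')\ge2\Gamma-mW>3Km.$$

Moving $u_i$ to $C'$ is therefore an improvement. ∎

*Proof of Lemma 3.* Let the clusters of $f_\chi$ be the two halves, the three groups $M_p$, and the three sets $P_p\cup\chi^{-1}(p)$. Lemmas 8 and 9 give property 2.

For property 3, write $m_p=|\chi^{-1}(p)|$, and let $N_Y$ be the function $N$ of the input restricted to $Y$. For $u,v\in Y$,

$$N(u,v)=3002R+2K\cdot\mathbf 1\{u,v\text{ near}\}+N_Y(u,v).$$

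Insert this and (8) into $\operatorname{val}_\lambda(f_\chi)$, and expand

$$\binom{|P_p|+m_p}{3}=\binom{|P_p|}3+m_p\binom{|P_p|}2+|P_p|\binom{m_p}2+\binom{m_p}3.$$

By Lemma 1, the terms $N_Y(u,v)$ and $\binom{m_p}3$ combine to $\operatorname{sat}_Y(\chi)$. The terms $R+3\Gamma i$, and all terms that involve no item of $Y$, go into $\kappa$. We obtain (5) with

$$\Phi(\chi)=\sum_{p=1}^3\Bigl[\bigl(\tfrac12-\lambda\bigr)|P_p|\,m_p+\bigl(3002R-|P_p|-\lambda\bigr)\binom{m_p}2\Bigr].$$

Its absolute value is at most $mW/2+m^2W/2\le m^2W$. ∎

### C. Proof of Lemma 4

Apply Lemma 1 to $Y$. The sizes of the colour classes of $\chi_z$ do not depend on $z$. A pair inside one gadget, or a pair containing an edge point, contributes a function of at most one bit $z_i$. Such a function is affine.

It remains to consider $u$ in gadget $i$ and $v$ in gadget $j$, where $i<j$. We claim that

$$N_Y(u,v)=\nu(i,v)+\mathbf 1\{ij\in E(H),\ u=y_{i,6},\ v=y_{j,3}\},\tag{10}$$

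where $\nu(i,v)$ is the same for all six choices of $u$. We check when a third point $x$ is counted in (1). All comparisons below are strict, so the perturbation does not affect them. Note that $2u-v<0$.

*Gadget points.* A positive $x$ is counted exactly when $x-2v+u>0$. This never holds in a gadget before $j$. In gadget $j$ or later, $x-2v$ is a nonzero multiple of $1000^j$, while $0<u<1000^j$. So the outcome is independent of $u$.

*Edge points.* The point $e_{i'j'}$ is counted exactly when $e_{i'j'}<2u-v$, that is, when

$$v-y_{j',3}<2\bigl(u-17\cdot1000^{i'}\bigr).$$

If $v\ne y_{j',3}$, the left side has absolute value at least $1000^{\max(j,j')}$. The right side has absolute value at most $42\cdot1000^{\max(i,i')}$, which is smaller. Again the outcome is independent of $u$.

If $v=y_{j',3}$, the condition is $u>17\cdot1000^{i'}$. This depends on the choice of $u$ only when $i=i'$, and it then holds exactly for $u=y_{i,6}$. This proves (10).

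In a regular colouring, exactly two points of gadget $i$ have the colour of $v$. The terms $\nu(i,v)$ therefore contribute a constant. By the table, $y_{i,6}$ and $y_{j,3}$ have the same colour exactly when $z_i\ne z_j$. So the indicators in (10) contribute $\operatorname{cut}_H(z)$.

The coefficients $\alpha_i$ are found by evaluating $\operatorname{sat}_Y(\chi_z)-\operatorname{cut}_H(z)$ at the zero vector and the unit vectors. They are integers of absolute value at most $\binom m3+m\le m^3$. ∎

### D. Proof of Theorem 3

Fix an optimal clustering $f^*$ with clusters $C_1,\dots,C_k$, and a partition of $U$ into at most $w$ windows. We need two lemmas.

**Lemma 10.** *We have $2\le k\le3w^2$.*

*Proof.* A single cluster satisfies no triplet, so $k\ge2$. Assign each cluster to a window that contains at least a $1/w$ fraction of it. If $C$ and $C'$ are assigned to the same window, then (2) and optimality give

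$$\frac{3n}{4}\cdot\frac{|C||C'|}{w^2}<\tfrac12|C||C'|\bigl(|C|+|C'|\bigr).$$

Hence at most one cluster per window has size at most $3n/(4w^2)$. It follows that $k\le w+4w^2/3\le3w^2$. ∎

The *margin* of $u\in C_p$ is $\gamma(u,C_p)-\max_{q\ne p}\gamma(u,C_q)$. It is nonnegative by optimality. Let $B=wk^2$.

**Lemma 11.** *For every $\tau\ge0$, at most $B(1+4\tau)$ items have margin at most $\tau n$.*

*Proof.* Fix a window $X$ and labels $p\ne q$. Let $A$ be the set of items $u\in X\cap C_p$ with $\gamma(u,C_p)-\gamma(u,C_q)\le\tau n$, and let $a=|A|$. By Lemma 1 and (3), moving all of $A$ to $C_q$ changes $\operatorname{sat}$ by

$$\sum_{u\in A}\bigl(\gamma(u,C_q)-\gamma(u,C_p)\bigr)+\sum_{\{u,v\}\subseteq A}\bigl(2N(u,v)-|C_p|-|C_q|+2\bigr).$$

Since $X$ is a window, this is at least $-a\tau n+\binom a2n/2$. Optimality gives $a\le1+4\tau$. Now sum over $X$, $p$ and $q$. ∎

*Proof of Theorem 3.* With probability at least $1/(3w^2)$, step 1 chooses the number of clusters of $f^*$. Assume that it does. We follow the invariant that *$g$ differs from $f^*$ on at most $D$ items*, which holds initially.

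*Step 2.* Relabelling one item $v\ne u$ changes $\gamma_g(u,p)$ by 0 or by $\pm(N(u,v)-c)$ for some $c\in[0,n]$. Relabelling $u$ does not change it. Under the invariant, every score is therefore within $nD$ of its value under $f^*$.

For $u\notin S$, the chosen label is then the unique label of highest score under $f^*$, so it equals $f^*(u)$. Every $u\in S$ has margin at most $4nD$. Lemma 11 gives

$$|S|\le B(1+16D).$$

*Step 3.* If the trial stops here, then $|S|\le257B^2$. It returns $f^*$ with probability at least $k^{-257B^2}$.

*Steps 4 and 5.* Otherwise $D\ge16B$ and $|S|\le17BD$. Whatever items are drawn, all guessed labels agree with $f^*$ with probability $k^{-J}$. Condition on this event, which leaves the distribution of the draws unchanged.

Both estimates in step 5 are then unbiased. Their standard deviations are at most $n|S|/\sqrt J$ for the sum and $|S|/\sqrt J$ for the count. The estimated count lies in $[0,n]$, where the function $x(x-1)/2$ is $n$-Lipschitz. Thus each estimated score has expected absolute error at most $2n|S|/\sqrt J$.

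Put $\tau=D/(64B)$. An item of $S$ gets a wrong label only if its margin is at most $\tau n$, or if one of its $k$ estimated scores has error greater than $\tau n/2$. By Lemma 11 and Markov's inequality, the expected number of wrong labels is at most

$$B(1+4\tau)+\frac{4k|S|^2}{\tau\sqrt J}\le\frac D8+\frac{4\cdot17^2\cdot64}{10^6}\,D\le\frac D4.$$

With conditional probability at least $1/2$, at most $D/2$ labels are wrong, and step 6 restores the invariant.

*The whole trial.* There are at most $\log_2n$ sampling rounds. A trial therefore returns $f^*$ with probability at least

$$\frac1{3w^2}\,\bigl(2k^J\bigr)^{-\log_2n}\,k^{-257B^2}.$$

As $k$, $B$ and $J$ are bounded by polynomials in $w$, this is at least $n^{-w^{O(1)}}$. Each trial takes time polynomial in $n$ and $w$. Running $n^{w^{O(1)}}$ independent trials and keeping the cheapest clustering proves the theorem. ∎
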